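# A Converse to Probabilistic No Free Lunch: Only Noise Makes All Optimizers Equal

Claude

*Autonomous unpublished manuscript*

**Abstract**

No Free Lunch (NFL) theorems show that all optimizers perform alike when fitness values are noise. The known converses allow performance to be an arbitrary function of the observed values, so they do not show that structure helps to find good solutions. This article proves two converses for the best value found. First, if all comparison-based optimizers have the same expected best-so-far value, then outside a countable set of search points the fitness values are a mixture of independent and identically distributed variables. Second, if distinct points almost surely have distinct values and no optimizer beats random search at any target and budget, then the same conclusion holds outside a null set. For stationary problems there is no exceptional set. A budget of $2k$ evaluations is sufficient, and in general necessary, to expose structure on $k$ points, and a quantitative version holds on finite domains.

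## 1 Introduction

The NFL theorems of Wolpert and Macready (1997) are often applied in reverse. Real problems do not have the symmetry that the theorems require, and so, the argument goes, some optimizer must do better on them than blind search. Lockett and Miikkulainen (2017) reason in this way after proving that probabilistic NFL is equivalent to *path independence*, the property that all fixed search paths see the same distribution of values.

The argument has a gap. A failure of NFL means only that two optimizers produce different distributions of value sequences. The difference may lie entirely among values that are worse than the best one already seen. On finite domains this does happen: Griffiths and Orponen (2005) found function classes that are not closed under permutation, but on which all optimizers maximize equally well. For continuous domains, Alabert et al. (2015) named NFL for the best value found as the more important of their two open questions.

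This article closes the gap. On an uncountable domain, equal optimization performance forces the full NFL symmetry outside a countable set. When fitness values do not collide, it is enough to assume that random search cannot be beaten, and the symmetry then holds outside a null set. The noise examples of Lockett and Miikkulainen and their mixtures are therefore essentially the only ones, even for someone who cares about nothing but the best value found.

## 2 Overview of Results

This section describes the results informally and relates them to earlier work.

### 2.1 No Free Lunch with a Search Goal

A *fitness measure* is a probability distribution over fitness functions. It will be called *noise* if it is obtained by drawing a histogram $\mu$ at random and then giving every search point an independent value from $\mu$. Noise has the NFL property (English, 1996; Lockett and Miikkulainen, 2017). Conversely, path independence is exchangeability, and on an infinite domain with real values de Finetti's theorem identifies exchangeability with noise (Hewitt and Savage, 1955). The finite counterpart is due to Igel and Toussaint (2004).

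Equal optimization performance is a much weaker hypothesis. It constrains just one number for each history and each candidate point, the expected improvement over the best value so far. The closest result in probability is that of Kallenberg (1988): a stationary sequence is exchangeable if, given the past, all future terms have the same conditional distribution. Here the conditional distribution below the current best is not constrained at all.

### 2.2 Two Converses

The first converse is the Rigidity Theorem (Theorem 4.5). If all comparison-based optimizers tie in expected best-so-far value, then the fitness measure is noise outside a countable set. A tie in a single weighted average over budgets suffices. No regularity is assumed of the fitness measure.

That theorem leaves open the possibility that optimizers differ only because some are worse than random search. The Random Search Theorem (Theorem 4.9) excludes this possibility when distinct points have distinct values. For example, consider a stationary ergodic landscape on $\mathbb Z^d$ whose values are distinct and not independent. Then some optimizer reaches some target in a smaller expected time than random search (Corollary 4.11).

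Theorem 4.12 treats approximate ties and applies to finite domains. Section 4.6 shows that the hypotheses and the exceptional sets are needed.

### 2.3 Motivation for the Proofs

The first converse comes from using a pattern twice. An optimizer can test a pattern on one group of points and bet on it in a second group. The gain from such bets is an inner product of two vectors, one for each group. If all optimizers tie, then disjoint groups give orthogonal vectors. Only countably many orthogonal vectors can correlate with a given one, and this fact confines all structure to a countable set.

The second converse comes from a conservation law. Suppose that two points $x,x'$ have uniformly distributed values and that random search sees independent uniform values. Having observed $u(x)=s$, consider a target just above $s$. If random search is optimal, then $x'$ improves on $s$ with probability at most $1-s$. So $x'$ is better than $x$ with probability at most $1/2$, and the same holds with the roles reversed. One of the two points must be better, so these inequalities are equalities. Section 4.4 extends this argument to all finite sets.

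## 3 Formal Grounding: Fitness Measures, Optimizers, and Random Search

### 3.1 Basic Setting

The search domain $X$ is a set, infinite except in Section 4.5. The fitness space is $Y=[0,1]$, and larger values are better. Real-valued fitness is covered by applying any strictly increasing map into $Y$.

A *fitness measure* $\mathbb F$ is a probability measure on the product σ-algebra of $Y^X$, that is, a Baire fitness measure in the terminology of Lockett and Miikkulainen. The random fitness function is $u$, and $\mathbb E$ denotes expectation. For $D\subseteq X$, let $\Sigma_D$ be the σ-algebra generated by the values on $D$. For finite $D$, let $M_D=\max_{x\in D}u(x)$, with $M_\emptyset=0$. If $X$ is an abelian group, then $\mathbb F$ is *stationary* when it is invariant under translations.

**Definition 1 (Noise).** *$\mathbb F$ is noise on $X'\subseteq X$ if there is a random probability measure $\mu=\mu(u)$ on $Y$ such that, given $\mu$, the values at any finitely many distinct points of $X'$ are independent with law $\mu$. It is $k$-wise noise on $X'$ if this holds for up to $k$ points.*

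**Definition 2 (Collision-Free).** *$\mathbb F$ is collision-free if $\mathbb F(u(x)=u(x'))=0$ whenever $x\ne x'$.*

### 3.2 Optimizers and Their Performance

**Definition 3 (Optimizer).** *An optimizer $A$ is a sequence of maps $A_n:Y^{n-1}\to X$, each with countable range and Borel fibers, such that the run $x_n=A_n(y_1,\dots,y_{n-1})$, $y_n=u(x_n)$ never repeats a point. It is a fixed path if every $A_n$ is constant. It is comparison-based if every $A_n$ depends only on which inequalities $y_i\le y_j$ hold.*

Countable ranges make the run measurable under every fitness measure. In a converse theorem, this restriction only weakens the hypothesis. Randomized optimizers are mixtures of deterministic ones and need no separate treatment.

$\mathbb F$ is of *class P-NFL* if the law of $(y_1,y_2,\dots)$ is the same for all optimizers. The forward direction of NFL is standard.

**Proposition 3.1.** *If $\mathbb F$ is noise on $X'$, then for every optimizer that stays in $X'$, the values $y_1,y_2,\dots$ are conditionally independent with law $\mu$.*

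*Proof.* The event that the run begins with given points $x_1,\dots,x_n$ is determined by the values at $x_1,\dots,x_{n-1}$. On this event, $y_n$ has law $\mu$ given $\mu$ and the earlier values. Sum over the countably many such events. ∎

Performance is measured by the probability of failing to exceed a target $t$ within a budget of $n$ evaluations, and by the expected best value:

$$f_n(A,t)=\mathbb F\Big(\max_{i\le n}y_i\le t\Big),\qquad V_n(A)=\mathbb E\max_{i\le n}y_i=1-\int_0^1f_n(A,t)\,dt. \tag{1}$$

A class of optimizers *ties at budget $n$* if $V_n$ is constant on it.

Let $H=L^2(\mathbb F\otimes dt)$ on $Y^X\times[0,1]$, and write $\langle W\rangle=\mathbb E\int_0^1W\,dt$. Define elements of $H$ by

$$I_x(t)=\mathbf 1\{u(x)\le t\},\qquad I_D=\prod_{x\in D}I_x .$$

### 3.3 Switches

All the arguments use optimizers that make one decision.

**Definition 4 (Switch).** *Let $|D|=n-1$, let $a,b\notin D$ be distinct, and let $B\in\Sigma_D$. The switch $A^B$ evaluates $D$ in a fixed order. It then evaluates $b,a$ if $B$ occurred and $a,b$ otherwise, and it continues along a fixed path.*

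The switch $A^\emptyset$ is a fixed path. The two optimizers $A^B$ and $A^\emptyset$ have visited the same set at every budget except $n$, and

$$f_n(A^B,t)-f_n(A^\emptyset,t)=\mathbb E\big[\mathbf 1_B\,I_D(t)\,(I_b(t)-I_a(t))\big]. \tag{2}$$

The right side is called a *switch term* at budget $n$.

**Lemma 3.2.** *If all switch terms at budget $n$ vanish at $t$, then $f_n(A,t)$ is the same for all optimizers. If their integrals over $t$ vanish, then all optimizers tie at budget $n$.*

*Proof.* Fix a list of distinct points. Let $A^{(i)}$ follow $A$ for $i$ steps and then take the unvisited points of the list in order. Then $A^{(0)}$ does not depend on $A$, and $A^{(n)}$ agrees with $A$ for $n$ steps.

For $i<n$, let $B$ be the event that $A$ begins with $x_1,\dots,x_{i+1}$. It lies in $\Sigma_D$ for $D=\{x_1,\dots,x_i\}$. On $B$, the first $n$ points of $A^{(i)}$ and $A^{(i+1)}$ form fixed sets $D\cup P$ and $D\cup P'$. Changing $P$ into $P'$ one point at a time writes $\mathbb E[\mathbf 1_BI_D(I_{P'}-I_P)]$ as a sum of at most $n$ switch terms. Sum over $B$ and $i$. ∎

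### 3.4 Random Search

Random search draws points independently from a distribution $\lambda$. Two settings are considered.

**Definition 5 (Continuous Setting).** *$X$ is a standard Borel space, $\lambda$ is an atomless probability measure on $X$, and for each $n$ the law of $(u(x_1),\dots,u(x_n))$ depends measurably on $(x_1,\dots,x_n)$.*

**Definition 6 (Lattice Setting).** *$X=\mathbb Z^d$, $\mathbb F$ is stationary, $\lambda$ is uniform on $\{-L,\dots,L\}^d$, and performance is taken in the limit $L\to\infty$.*

Definition 5 does not require the fitness functions themselves to be measurable, so it admits noise.

It is convenient to represent the random draws by new points. Let $X^*=X\cup\{g_1,g_2,\dots\}$, and extend $\mathbb F$ to $X^*$ by

$$\mathbb F\big(u(x_i)\in E_i,\ u(g_j)\in E_j'\ \ \forall i\le k,\,j\le l\big)=\int\mathbb F\big(u(x_i)\in E_i,\ u(\xi_j)\in E'_j\ \ \forall i\le k,\,j\le l\big)\,d\lambda^l(\xi) \tag{3}$$

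for Borel sets $E_i,E_j'$. In the continuous setting, the extension exists by Kolmogorov's theorem. In the lattice setting, let $\nu$ be the conditional law of $u(0)$ given the translation-invariant events. By the mean ergodic theorem, the limit in Equation 3 exists, and given $u|_X$ the values $u(g_j)$ are independent with law $\nu$. In both settings, the extension is invariant under permutations of the $g_j$.

The failure probability of random search is $\beta_n(t)=\mathbb F(M_{\{g_1,\dots,g_n\}}\le t)$. An optimizer *beats random search at budget $n$* if $f_n(A,t)<\beta_n(t)$ for some $t$.

**Lemma 3.3.** *If $\mathbb F$ is collision-free on $X$, then it is collision-free on $X^*$. If no optimizer on $X$ beats random search at budget $n$, then neither does any switch on $X^*$ whose event is a rectangle $\{u(x)\in E_x\ \forall x\in D\}$.*

*Proof.* In the continuous setting, Equation 3 extends from rectangles to all Borel events, and the points involved are almost surely distinct. This proves the first claim there.

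In the lattice setting, it suffices to show that $\nu$ is almost surely atomless. Otherwise, let $\alpha$ be the leftmost of its heaviest atoms, where one exists. This random variable is translation invariant, and the event $\{u(0)=\alpha\}$ has positive probability. Two of its translates must then meet with positive probability, which gives a collision.

For the second claim, the failure probability of such a switch is a signed sum of probabilities of rectangles. By Equation 3, it is an average, or a limit of averages, of failure probabilities of switches on $X$. Tuples with repeated points have zero or vanishing weight. ∎

## 4 Converse No Free Lunch Theorems

Two cases are treated together. In the *value case*, every $B\in\Sigma_D$ is *admissible* for $D$. In the *comparison case*, $B$ is admissible if it is determined by comparisons among the values on $D$. By Equation 2, a tie at budget $n$ among the corresponding optimizers implies

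$$\langle\mathbf 1_BI_DI_a\rangle=\langle\mathbf 1_BI_DI_b\rangle\quad\text{for }|D|=n-1,\ a,b\notin D,\ B\text{ admissible for }D. \tag{$T_n$}$$

### 4.1 The Limiting Histogram

The first step is to find $\mu$. A *limit function* is a weak limit in $H$ of $I_{x_l}$ along a sequence of distinct points. Limit functions take values in $[0,1]$. By weak compactness, every sequence of distinct points has a subsequence that produces one.

**Lemma 4.1.** *Assume $(T_n)$. Let $|D|\le n$, and let $B$ be admissible for $D$. Then $\langle\mathbf 1_BI_D\Phi_1\cdots\Phi_{n-|D|}\rangle$ has the same value for all choices in which each $\Phi_i$ is either a limit function or some $I_x$ with $x\notin D$, no point $x$ being used twice.*

*Proof.* An event admissible for $D$ is admissible for every larger set. So if there are no limit functions, $(T_n)$ allows the points to be changed one at a time. Now use induction on the number of limit functions. Replace one of them by $I_{x_l}$, where $x_l$ is unused for large $l$. The product of the other factors is bounded, so the value is preserved in the weak limit. ∎

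**Lemma 4.2.** *Assume $(T_n)$ for some $n\ge2$. Then $I_{x_l}$ converges weakly to the same $F\in H$ along every sequence of distinct points. There are a countable set $C_0$ and a $\Sigma_{C_0}$-measurable random probability measure $\mu$ on $Y$ such that $F(t)=\mu([0,t])$.*

*Proof.* Let $F$ and $F'$ be limit functions. By Lemma 4.1, all monomials of degree $n$ in $F$ and $F'$ have the same integral. Expanding the square gives

$$\big\langle(F-F')^2\,(F^{n-2}+F'^{\,n-2})\big\rangle=0. \tag{4}$$

The integrand is nonnegative, and it is positive wherever $F\ne F'$. Hence the limit function is unique, and convergence follows.

Let $C_0$ be any countably infinite subset of $X$. By Mazur's lemma, a sequence of finite convex combinations of the $I_x$, $x\in C_0$, converges to $F$ in norm, and a subsequence converges almost everywhere. For almost every $u$, these combinations are distribution functions on $[0,1]$ that converge at almost every $t$. The corresponding measures therefore converge weakly, and their limit is $\mu(u)$. ∎

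From here on, $F$ denotes the right-continuous version $\mu([0,t])$. Lemma 4.2 implies that for every $W\in H$,

$$\langle W(I_x-F)\rangle=0\quad\text{for all but countably many }x. \tag{5}$$

### 4.2 Orthogonality

A *threshold* is a rational constant in $[0,1]$ in the value case. In the comparison case, it is the value $u(r)$ at a reference point $r$.

Let $k\ge2$, and let $\theta=(\theta_1,\dots,\theta_{k-1})$ be thresholds. Let $R$ be their set of reference points, which is empty in the value case. Suppose that $(T_n)$ holds for some $n\ge 2k+|R|$. Take the least such $n$ and put $j=n-2k-|R|$. For a tuple $S=(x_1,\dots,x_k)$ of distinct points outside $R$, define

$$Z_S^\theta=F^{j/2}\,I_R\,\Big(\prod_{i<k}\mathbf 1\{u(x_i)\le\theta_i\}\,I_{x_i}\Big)\,(I_{x_k}-F). \tag{6}$$

**Lemma 4.3.** *If $S$ and $S'$ are disjoint, then $Z_S^\theta$ and $Z_{S'}^\theta$ are orthogonal.*

*Proof.* Let $a$ and $b$ be the last points of $S$ and $S'$. Let $D$ consist of $R$ and the other $2k-2$ points. Then

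$$Z_S^\theta Z_{S'}^\theta=\mathbf 1_BI_DF^j\,(I_aI_b-I_aF-I_bF+F^2),$$

where $B$ is admissible for $D$. Since $|D|+j+2=n$, the four products have the same integral by Lemma 4.1, and they cancel. ∎

The vectors $Z_S^\theta$ probe a point only at levels above the values of the other points. The next lemma shows that this suffices, because the highest level can be removed repeatedly.

For a σ-algebra $\mathcal G$ of events, let $H_{\mathcal G}$ be the subspace of $\mathcal G\otimes\text{Borel}$-measurable elements of $H$. A countable set $\Theta$ of thresholds is *rich* if, almost surely, $\inf_{\theta\in\Theta}|F(\theta)-F(t)|=0$ for every $t$ with $F(t)>0$. The rational constants are rich by right-continuity.

**Lemma 4.4.** *Let $\mu$ be $\mathcal G$-measurable, and let $X'\subseteq X$.*

1. *If $I_x-F\perp H_{\mathcal G}$, then $u(x)$ has conditional law $\mu$ given $\mathcal G$.*
2. *Suppose this holds for all $x\in X'$. Let $\Theta$ be a rich set of $\mathcal G$-measurable thresholds with no reference point in $X'$. Suppose that $Z_S^\theta\perp H_{\mathcal G}$ for all $2\le k\le k_0$, all $k$-tuples $S$ in $X'$, and all $\theta\in\Theta^{k-1}$. Then $\mathbb F$ is $k_0$-wise noise on $X'$, with histogram $\mu$.*

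*Proof.* Let $K_S$ be the conditional joint distribution function of the values on $S$ given $\mathcal G$. The projection of $I_x-F$ onto $H_{\mathcal G}$ is $K_x-F$. Part 1 follows by right-continuity.

For part 2, use induction on $k$. Let $S^-$ be $S$ without its last point. If $t\ge\max_i\theta_i$, then $I_R(t)=1$, and the factors $I_{x_i}(t)$ with $i<k$ in Equation 6 are redundant. On this range, the projection of $Z_S^\theta$ is $F(t)^{j/2}$ times

$$K_S(\theta_1,\dots,\theta_{k-1},t)-K_{S^-}(\theta_1,\dots,\theta_{k-1})\,F(t). \tag{7}$$

Thus Expression 7 vanishes almost everywhere on this range where $F(t)>0$. It also vanishes where $F(t)=0$, by part 1, and it vanishes at $t=1$. By right-continuity, it almost surely vanishes for all $t\ge\max_i\theta_i$.

This statement holds simultaneously for the countably many $\theta$ and for all orderings of $S$. Given $k$ thresholds, order $S$ so that a largest one comes last. The induction hypothesis then gives, almost surely,

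$$K_S(\theta_1,\dots,\theta_k)=\prod_{i\le k}F(\theta_i)\qquad\text{for all }\theta_1,\dots,\theta_k\in\Theta.$$

Every marginal of $K_S$ is $\mu$, so moving one argument from $\theta_i$ to $t_i$ changes either side by at most $|F(\theta_i)-F(t_i)|$. By richness, the identity extends to all $t_i$ with $F(t_i)>0$. If some $F(t_i)=0$, both sides vanish. Hence the conditional law given $\mathcal G$, and therefore given $\mu$, is $\mu^{\otimes k}$. ∎

### 4.3 Ties Force Noise

**Theorem 4.5 (Rigidity Theorem).** *Let $\mathbb F$ be any fitness measure on an uncountable domain.*

1. *If all comparison-based optimizers tie at infinitely many budgets, then $\mathbb F$ is noise outside a countable set.*
2. *The same conclusion holds if all comparison-based optimizers have the same score $\sum_nw_nV_n$, for one summable sequence $w_n\ge0$ with infinitely many positive terms.*
3. *If all optimizers tie at one budget $n\ge2$, then $\mathbb F$ is $\lfloor n/2\rfloor$-wise noise outside a countable set.*

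*Proof.* A switch and its fixed path differ at only one budget. So equal scores imply $(T_n)$ whenever $w_n>0$. In parts 1 and 2, then, $(T_n)$ holds in the comparison case for infinitely many $n$, and every $k$ is allowed below. In part 3, use the value case and $k\le n/2$.

Let $C\supseteq C_0$ be countable. Fix $k$, thresholds $\theta$ whose reference points lie in $C$, and $W\in H$. Call a $k$-tuple $S$ outside $C$ *bad* if $\langle WZ_S^\theta\rangle\ne0$. By Lemma 4.3 and Bessel's inequality, every pairwise disjoint family of bad tuples is countable. The union of a maximal such family is thus a countable set that meets every bad tuple.

The space $H_{\Sigma_C}$ is separable, and there are countably many choices of $k$ and $\theta$. Together with Equation 5, these facts yield a countable set $C^+\supseteq C$ such that

$$I_x-F\perp H_{\Sigma_C}\quad\text{and}\quad Z_S^\theta\perp H_{\Sigma_C} \tag{8}$$

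for all such $\theta$ and all $x$ and $S$ outside $C^+$.

Starting from $C_0$, choose $s_l\notin C_l^+$ and set $C_{l+1}=C_l^+\cup\{s_l\}$. Let $C=\bigcup_lC_l$. The increasing spaces $H_{\Sigma_{C_l}}$ have dense union in $H_{\Sigma_C}$. Therefore Equation 8 holds for all $x$ and $S$ outside $C$ itself, and for all thresholds with reference points in $C$.

It remains to check richness in the comparison case. By Lemma 4.4(1), $u(s_l)$ has law $\mu$ given $\Sigma_{C_l}$. So the values $u(s_l)$ are conditionally independent with law $\mu$. Their empirical distribution functions $F_m$ converge uniformly to $F$ by the Glivenko–Cantelli theorem. If $F(t)>0$, then for large $m$ there is a largest value $\theta\le t$ among the first $m$. Since $F_m(\theta)=F_m(t)$, it satisfies $|F(\theta)-F(t)|\le2\sup|F_m-F|$, which tends to zero.

Now apply Lemma 4.4(2) with $\mathcal G=\Sigma_C$ and $X'=X\setminus C$. ∎

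Symmetry removes the exceptional set, even on a countable domain.

**Theorem 4.6.** *Let $\mathbb F$ be stationary on an infinite abelian group $X$. If all optimizers tie at infinitely many budgets, then $\mathbb F$ is noise on $X$.*

*Proof.* Work in the value case. Translation by $v$ acts on $H$ as a unitary map that sends $I_x$ to $I_{x+v}$. By Lemma 4.2, it fixes $F$. It therefore fixes $\mu$ and every $W\in H_{\sigma(\mu)}$.

For such $W$, the number $\langle W(I_x-F)\rangle$ does not depend on $x$, so it is zero by Lemma 4.2. Likewise, $\langle WZ^\theta_{S+v}\rangle$ does not depend on $v$. Infinitely many translates of $S$ are pairwise disjoint, and their vectors are orthogonal with norm at most one. By Bessel's inequality, this number is also zero. Apply Lemma 4.4 with $\mathcal G=\sigma(\mu)$. ∎

**Remark 1.** Alabert et al. (2015) proved that a jointly measurable second-order process on $[0,1]$ with the NFL property is constant. They left open whether this remains true for the best value alone. It does, for a short reason. If fixed paths tie at budgets 1 and 2, then $\mathbb E|u(x)-u(x')|=2(V_2-V_1)$ for all $x\ne x'$. A jointly measurable process is measurable for a countably generated σ-algebra, so its values lie in a separable $L^1$ space. The common distance of uncountably many of them must be zero. Theorem 4.5 settles the general case, where nonconstant examples exist.

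### 4.4 Optimality of Random Search

In this subsection, $\mathbb F$ is collision-free in the continuous or lattice setting, and it is extended to $X^*$. An $n$-element set $T\subseteq X^*$ is *optimal* if $\mathbb F(M_T\le t)=\beta_n(t)$ for all $t$. For $z\in T$, define a measure on $Y$ by

$$\tau_{T,z}(E)=\mathbb F\big(u(z)=M_T,\ u(z)\in E\big).$$

Because there are no collisions, $\sum_{z\in T}\tau_{T,z}$ is the law of $M_T$.

**Lemma 4.7.** *Suppose that no optimizer beats random search at budget $n$. Let $|D|=n-1$, let $a,b\notin D$ be distinct, and let $D\cup\{a\}$ be optimal. Then for all $B\in\Sigma_D$ and all $t$,*

$$\mathbb F\big(B,\ M_D\le t,\ u(b)\le t\big)\ \ge\ \mathbb F\big(B,\ M_D\le t,\ u(a)\le t\big). \tag{9}$$

*Moreover, $\tau_{D\cup\{b\},z}\ge\tau_{D\cup\{a\},z}$ for every $z\in D$.*

*Proof.* For rectangles, Equation 9 follows from Equation 2 and Lemma 3.3. Both sides are finite measures in $B$. The inequality therefore extends to finite disjoint unions of rectangles, and then to $\Sigma_D$ by the monotone class theorem.

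For $i=0,\dots,2^p$, apply Equation 9 with $t=i2^{-p}$ and

$$B=\{u(z)=M_D\in E\cap(t-2^{-p},t]\}.$$

Summing over $i$ gives

$$\mathbb F\big(u(z)=M_D\in E,\ u(b)\le M^{(p)}\big)\ge\mathbb F\big(u(z)=M_D\in E,\ u(a)\le M^{(p)}\big),$$

where $M^{(p)}=2^{-p}\lceil2^pM_D\rceil$. As $p\to\infty$, $M^{(p)}$ decreases to $M_D$, and the second claim follows. ∎

**Proposition 4.8.** *Suppose that no optimizer beats random search at budget $n$. Let $X_n$ be the set of $z\in X$ for which $\{z,g_2,\dots,g_n\}$ is optimal. Then every $n$-element subset of $X_n$ is optimal, and every optimizer that stays in $X_n$ has $f_n(A,\cdot)=\beta_n$. In the lattice setting $X_n=X$, and in the continuous setting $\lambda(X_n)=1$.*

*Proof.* Write $\beta_n$ also for the law with that distribution function. Call an $n$-element set $T$ *balanced* if $\tau_{T,z}=\beta_n/n$ for every $z\in T$. Balanced sets are optimal. It will be shown by induction on $k=|T\cap X|$ that every $T$ with $T\cap X\subseteq X_n$ is balanced.

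For $k=0$, this follows from the symmetry of the $g_j$. For $k=1$, one may take $T=\{z,g_2,\dots,g_n\}$. Both $T$ and $\{g_1,\dots,g_n\}$ are optimal, so Lemma 4.7 applies in both directions and gives $\tau_{T,g_i}=\beta_n/n$. The $n$ measures sum to $\beta_n$, so $\tau_{T,z}=\beta_n/n$ as well.

Let $k\ge2$ and $z\in T$. Choose $b\in T\cap X$ different from $z$, and replace it by an unused $g_j$. The resulting set is balanced by induction. Lemma 4.7 then gives

$$\tau_{T,z}\ge\beta_n/n\qquad\text{for every }z\in T. \tag{10}$$

Summed over $z$, both sides have total mass one. So equality holds throughout, and the induction is complete.

Within $X_n$, Equation 9 now holds in both directions. All switch terms at budget $n$ vanish there, and Lemma 3.2 gives $f_n(A,\cdot)=\beta_n$.

Finally, let $\phi_t(z)=\mathbb F(M_{\{z,g_2,\dots,g_n\}}\le t)$. In the lattice setting,

$$\phi_t(z)=\mathbb E\big[I_z(t)\,\nu([0,t])^{n-1}\big]=\mathbb E\,\nu([0,t])^n=\beta_n(t).$$

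In the continuous setting, $\phi_t\ge\beta_n(t)$ by Lemma 3.3, and $\int\phi_t\,d\lambda=\beta_n(t)$. So for almost every $z$, equality holds at all rational $t$, and hence at all $t$. ∎

**Theorem 4.9 (Random Search Theorem).** *Let $\mathbb F$ be collision-free, and suppose that no optimizer beats random search at any budget. In the lattice setting, $\mathbb F$ is noise on $X$. In the continuous setting, $\mathbb F$ is noise on a set of full $\lambda$-measure.*

*Proof.* By Proposition 4.8, all optimizers on $\bigcap_nX_n$ tie at every budget. In the lattice setting, apply Theorem 4.6. In the continuous setting, this set has full measure and is therefore uncountable. Apply Theorem 4.5 to it, and note that countable sets are null. ∎

For stationary problems, the results combine into an exact equivalence.

**Corollary 4.10.** *For any stationary fitness measure on $\mathbb Z^d$ or $\mathbb R^d$, the following are equivalent:*

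1. *$\mathbb F$ is noise on $X$.*
2. *$\mathbb F$ is of class P-NFL.*
3. *All optimizers tie at infinitely many budgets.*

*Suppose also that $\mathbb F$ is collision-free and, for $\mathbb R^d$, that the continuous setting holds with $\lambda$ of positive density. Then these statements are equivalent to:*

4. *No optimizer beats random search.*

*Proof.* Proposition 3.1 and Theorem 4.6 give the first three equivalences. Statement 2 implies statement 4, because $\beta_n$ is an average, or a limit of averages, over fixed paths. On $\mathbb Z^d$, statement 4 implies statement 1 by Theorem 4.9. On $\mathbb R^d$, that theorem gives noise on a set of full Lebesgue measure. Such a set contains a translate of every finite set. By stationarity, all switch terms vanish, and Lemma 3.2 gives statement 3. ∎

In the ergodic case, the advantage at a target need not be paid for at any other budget.

**Corollary 4.11.** *In the lattice setting, let $\mathbb F$ be ergodic and collision-free, with values that are not independent. Let $F(t)=\mathbb F(u(0)\le t)$. Then there are a target $t$ with $F(t)<1$ and an optimizer $A$ such that $f_m(A,t)\le F(t)^m$ for all $m$, strictly for all large $m$. In particular, the expected time for $A$ to exceed $t$ is less than the time $1/(1-F(t))$ of random search.*

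*Proof.* By ergodicity, $\nu$ is constant, so $\beta_m=F^m$. If $\mathbb F$ were noise, the law of large numbers would give $\mu=\nu$, and the values would be independent. So by Theorem 4.9 there is a least $n$ such that $f_n(A,t)<F(t)^n$ for some $A$ and $t$. This inequality forces $0<F(t)<1$. Proposition 4.8 gives $f_m(A,t)=F(t)^m$ for $m<n$.

Redefine the later steps inductively. Suppose that $f_m(A,t)<F(t)^m$, and choose $\varepsilon>0$ with $(F(t)+\varepsilon)f_m(A,t)<F(t)^{m+1}$. Let $B$ be one of the countably many events that the run has visited given points $x_1,\dots,x_m$ and failed. By the ergodic theorem, some unused $x$ satisfies $\mathbb F(B,\,u(x)\le t)\le(F(t)+\varepsilon)\,\mathbb F(B)$. Evaluating that point on $B$ gives $f_{m+1}(A,t)<F(t)^{m+1}$. The expected time is $1+\sum_{m\ge1}f_m(A,t)$. ∎

### 4.5 Finite Domains and Approximate Ties

The orthogonality argument tolerates errors. Here $X$ may be finite, in which case runs end after $|X|$ steps.

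**Theorem 4.12.** *Let $u$ take values in $\{0,1/q,\dots,1\}$. Suppose that $|V_n(A)-V_n(A')|\le\gamma$ for all optimizers $A,A'$ and all $n\le2k$. Let $R$ be any set of $L$ points, and put $F_R=L^{-1}\sum_{r\in R}I_r$. Then there is a set $C$ of at most $3k^2(q+1)^kL$ points such that*

$$\Big|\,\mathbb F\big(u(x_i)\le t_i\ \ \forall i\le k\big)-\mathbb E\prod_{i\le k}F_R(t_i)\Big|\le k\sqrt{2q\,(\gamma+1/L)} \tag{11}$$

*for all distinct $x_1,\dots,x_k\notin C$ and all $t_1,\dots,t_k\in[0,1]$.*

The second term in Equation 11 is the distribution function of a noise measure. Neither bound depends on $|X|$.

*Proof.* It suffices to consider grid values $t_1\le\dots\le t_k$. The difference in Equation 11 is the sum over $j\le k$ of

$$\mathbb E\Big[\prod_{i<j}I_{x_i}(t_i)\,\big(I_{x_j}(t_j)-F_R(t_j)\big)\prod_{i>j}F_R(t_i)\Big].$$

This term is zero if $t_j=1$. Otherwise it equals $\langle WZ_S\rangle$, where $S=(x_1,\dots,x_j)$ and

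$$Z_S=\Big(\prod_{i<j}\mathbf 1\{u(x_i)\le t_i\}I_{x_i}\Big)(I_{x_j}-F_R),\qquad W(t)=q\,\mathbf 1\{t_j\le t<t_j+1/q\}\prod_{i>j}F_R(t_i).$$

Here $\|Z_S\|\le1$ and $\|W\|^2\le q$.

Let $S$ and $S'$ be disjoint tuples outside $R$. As in Lemma 4.3, $\langle Z_SZ_{S'}\rangle$ is the average over $r,r'\in R$ of $\langle\mathbf 1_BI_D(I_a-I_r)(I_b-I_{r'})\rangle$. For $r\ne r'$, this is a difference of two integrated switch terms at budget $2j$. For $r=r'$, it is at most one. Hence $\langle Z_SZ_{S'}\rangle\le2\gamma+1/L$, and the average of $Z_S$ over $L$ disjoint tuples has squared norm at most $2\gamma+2/L$.

Put $\delta=\sqrt{2q(\gamma+1/L)}$. By the Cauchy–Schwarz inequality, a pairwise disjoint family of tuples outside $R$ with $\langle WZ_S\rangle>\delta$ has fewer than $L$ members. The same holds for $\langle WZ_S\rangle<-\delta$. Let $C$ contain $R$ and one maximal family for each of the at most $2k(q+1)^k$ choices of sign, index $j$, and grid values. Outside $C$, each of the $k$ terms is at most $\delta$ in absolute value. ∎

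### 4.6 Necessity of the Hypotheses

The countable exceptional set in Theorem 4.5 cannot be reduced. Taking $C=X$ below shows that on a countable domain all optimizers can tie although no two points are exchangeable.

**Theorem 4.13.** *For every countably infinite $C\subseteq X$, there is a fitness measure under which $f_n(A,t)$ never depends on $A$, but $(u(c),u(x))$ and $(u(x),u(c))$ have different laws for all $c\in C$ and $x\ne c$.*

*Proof.* Write $C=\{c_1,c_2,\dots\}$. Give the points of $C$ independent fair signs $\epsilon_x$, and set $\epsilon_x=0$ elsewhere. Let $p=\frac14+\frac14\sum_j2^{-j}\epsilon_{c_j}$. Given the signs, let the $u(x)$ be independent, taking the values $0,\frac12,1$ with probabilities

$$\tfrac13+\tfrac{\epsilon_x}6,\qquad\tfrac23-\tfrac{\epsilon_x}6-p,\qquad p.$$

Any $n$ points all have value $0$ with probability $3^{-n}$, so switch terms vanish for $t<\frac12$. For $\frac12\le t<1$, every point has $u(x)\le t$ with conditional probability $1-p$, so they vanish again. Lemma 3.2 gives the first claim.

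On the other hand, $\mathbb F(u(x)=0,\,u(x')=1)$ equals $\frac1{12}+\frac{2^{-j}}{24}$ if $x=c_j$, and it equals $\frac1{12}$ if $x\notin C$. ∎

Next, neither $\lfloor n/2\rfloor$ in Theorem 4.5 nor the square root of $\gamma$ in Theorem 4.12 can be improved.

**Theorem 4.14.** *Let $X$ be uncountable and $k\ge1$. For all small $\eta>0$, there is a fitness measure with values in $\{0,\frac12,1\}$ under which all optimizers tie at every budget below $2k$ and differ by $O(\eta^2)$ at budget $2k$. Outside every countable set, there are two $k$-tuples whose joint distribution functions differ by $\eta/2$ at the origin.*

*Proof.* Partition $X$ into uncountably many blocks of size $k$ and uncountably many free points. Let $p$ be uniform on $k+1$ distinct numbers in $(0,\frac23)$. Solve a Vandermonde system for a function $e$ with $\mathbb E\,e(p)=1$ and $\mathbb E[e(p)p^j]=0$ for $1\le j\le k$. Let $\mu_p$ give masses $\frac13,\ p,\ \frac23-p$ to $0,\frac12,1$, and put

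$$\Delta=(\delta_0-\delta_{1/2})^{\otimes k}-\tfrac12(\delta_0-\delta_1)^{\otimes k},$$

where $\delta_y$ is the unit mass at $y$. Summing $\Delta$ over any one coordinate gives zero. Given $p$, let blocks and free points be independent. A free point has law $\mu_p$, and a block has law $\mu_p^{\otimes k}+\eta\,e(p)\Delta$. Then $u$ vanishes on a block with probability $3^{-k}+\eta/2$, and on $k$ free points with probability $3^{-k}$.

Let $h$ assign values to a set $D$ of $n-1$ points, and let $m$ be its maximum. The integrated switch term for the event $\{u|_D=h\}$ is $G(a)-G(b)$, where

$$G(x)=\mathbb E\big[\mathbf 1\{u|_D=h\}\,(u(x)-m)^+\big].$$

This quantity is the same for all $x$ that do not complete a block. If $x$ completes a block, split $h$ into its part $h_1$ in that block and the remainder $h_2$, which has $n-k$ entries. Then $G(x)$ has the additional term

$$\eta\ \mathbb E\big[e(p)\,\mathbb F(h_2\mid p)\big]\ \sum_y\Delta(h_1,y)\,(y-m)^+. \tag{12}$$

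The sum vanishes in three cases:

- If $m=1$, every summand is zero.
- If $m=0$, the sum is $-1\cdot\frac12+\frac12\cdot1=0$.
- If $m=\frac12$ and $h_1$ contains $\frac12$, then only $y=1$ matters, and $\Delta(h_1,1)=0$.

In the remaining case, $h_2$ consists of $i$ zeros and $j\ge1$ halves. For $n<2k$, it contains no complete block, so $\mathbb F(h_2\mid p)=3^{-i}p^j$ and the expectation in Expression 12 vanishes. For $n=2k$, this probability is $3^{-i}p^j+O(\eta)$ with $j\le k$, so Expression 12 is $O(\eta^2)$.

With three fitness values, the proof of Lemma 3.2 uses a number of these terms bounded in terms of $n$. The claims follow. ∎

For P-NFL it is enough to compare fixed paths (Lockett and Miikkulainen, 2017, Theorem 4.5). Everitt et al. (2014) observed that this is not so for the best value on finite domains. On a continuum, the failure can be total.

**Theorem 4.15.** *There is a fitness measure on $X=[0,1]\times\{1,2,\dots\}$ under which every fixed path has $f_n(A,t)=t^n$, exactly as for independent uniform values. Yet for every $\varepsilon>0$ and every countable $C$, some optimizer that avoids $C$ almost surely exceeds $1-\varepsilon$ within three evaluations.*

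*Proof.* Make the columns $\{s\}\times\{1,2,\dots\}$ independent. In each column, give the points $3,4,\dots$ independent uniform values. Encode this sequence by a Borel injection as a number $w\in[0,1)$.

Independently draw uniform $U_1,U_2,U$. Let $\ell$ be the first binary digit at which $U_1$ and $U_2$ differ, and let $J_i$ be the dyadic interval of length $2^{-\ell}$ containing $U_i$. Given the disjoint intervals $J_1,J_2$, the $U_i$ are independent and uniform on them. Give point 1 the value at relative position $U$ in $J_1$. Give point 2 the value at relative position $U+w \bmod 1$ in $J_2$.

A target $t$ splits at most one of the two intervals. So, given the rest of the column, the indicators at $t$ of these two values have the same joint law as those of $U_1,U_2$. For each fixed $t$, the $I_x(t)$ are therefore independent with mean $t$.

However, the two values determine $J_1,J_2$, and hence $w$. In a column disjoint from $C$, an optimizer evaluates them, decodes the rest of the column, and evaluates its first point with value above $1-\varepsilon$. ∎

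Finally, the Random Search Theorem needs both the absence of collisions and the use of targets.

**Theorem 4.16.** *On the circle $\mathbb R/\mathbb Z$ with uniform $\lambda$, there are two stationary fitness measures that are not noise on any set of full measure. Under the first, no optimizer beats random search. The second is collision-free, and under it no optimizer has a larger $V_n$ than random search.*

*Proof.* In both examples, the antipodal pairs $\{x,x+\frac12\}$ are independent and all values are uniform. Random search then has $\beta_n(t)=t^n$. The two values in a pair will be dependent. Every set of full measure contains both antipodal and other pairs, so it cannot carry noise.

In the first example, the two values in a pair are equal. An optimizer sees at most $n$ independent uniform values, so $f_n(A,t)\ge t^n$.

For the second, partition $[0,1)$ into consecutive intervals $[\alpha,\alpha')$ with $\alpha'-\alpha=(1-\alpha')^2/2$. Each pair chooses an interval with probability equal to its length and takes two independent uniform values in it.

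Let $v_r(m)=1-\int_m^1t^r\,dt$, the expected maximum of $m$ and $r$ independent uniform values. Suppose that the best value is $m$ before an evaluation and $m'$ after it. Evaluating a point of a new pair gives $\mathbb E\,v_r(m')=v_{r+1}(m)$. Evaluating the second point of a pair with interval $[\alpha,\alpha')$ can change $m$ only if $\alpha\le m<\alpha'$. In that case,

$$v_r(m')-v_r(m)\le(\alpha'-\alpha)\,\alpha'^{\,r}\le\int_{\alpha'}^1t^r(1-t)\,dt\le v_{r+1}(m)-v_r(m).$$

Thus $v_{n-i}(\max_{j\le i}y_j)$ is a supermartingale in $i$. It follows that $V_n(A)\le v_n(0)=n/(n+1)$, the value for random search. ∎

## 5 Discussion

The tools used above are classical. Weak limits are a standard route to de Finetti's theorem, and Al-Najjar (1995) used Hilbert space geometry to separate common from idiosyncratic randomness in a continuum of variables. In reliability theory, random vectors whose extremes over fixed sets depend only on the size of the set are called *minimally stable*, and they are known not to be exchangeable in general (Foschi et al., 2021). That condition corresponds to the fixed paths of Theorem 4.15.

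The contributions of this article are three: 1) a proof that ties among optimizers with one adaptive decision force exchangeability outside a countable set; 2) a proof that optimality of random search forces such ties when values do not collide; and 3) the sharp budget $2k$, together with a quantitative bound that is independent of the size of the domain.

For measurable fitness functions, stratified sampling is already known to improve on independent sampling (see Zhigljavsky and Žilinskas, 2008). The Random Search Theorem also reaches dependence that independent samples never see. Such dependence may be confined to a null set of tuples, or to nearby points of a large lattice. If there are no collisions, it can still be turned into a better chance of reaching some target.

The results have limits. The winning optimizer depends on the fitness measure and on the target, and Theorem 4.9 gives no lower bound on its advantage. Runs are indexed by the integers, and fitness is a single real objective. Theorem 4.16 shows that collisions allow further problems on which random search is optimal, and these problems are not classified here.

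## 6 Conclusion

Probabilistic NFL is a symmetry of whole sequences of values, whereas optimization is judged by the best value found. This article has shown that on large domains the two viewpoints agree, up to exceptional sets that cannot be avoided. For stationary problems without collisions, they agree exactly: either the problem is noise, or some optimizer beats random search.
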